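\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\sf T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
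\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\title{A Simpler Proof of the Asymptotic Score Distribution in Classification of High-dimensional Linear Factor Mixtures}
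\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mai and Liao determined the limiting distributions of the training and test scores of a ridge-regularized classifier on high-dimensional linear factor mixtures. Their argument removes one sample, two samples, one variable and two variables in turn, and then shows that the noise coordinates of the classifier are asymptotically independent.

We prove their theorem by removing one sample only. The Gaussian limit and its variance both follow from \emph{a single integration by parts identity}, obtained by differentiating the \emph{optimal value} of the learning problem. The assumptions on the data and on the loss are the original ones, so that discrete factors, factors with only four moments and the square hinge loss are all allowed. The proof also shows that the self-consistent equations have exactly one solution. The original statement leaves the size of the test vector unspecified. We treat every deterministic vector that has the size of a feature vector, and we show that the statement is false without a size condition.
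\end{abstract}

\section{Introduction}

Linear factor mixture models (LFMMs) are among the simplest data models on which a high-dimensional classifier is sensitive to more than the class means and covariances. This was shown by Mai and Liao~\cite{ML}. Their conclusions all rest on one result, \cite[Theorem~1]{ML}, according to which the solution $\hat\bbeta$ of ridge-regularized empirical risk minimization (ERM) produces asymptotically the same scores as an explicit Gaussian vector $\tilde\bbeta$.

The difficult part of this result is a central limit theorem (CLT). A feature vector has norm of order $\sqrt p$, so its score depends on the fluctuations of $\hat\bbeta$, of order $p^{-1/2}$, in a prescribed direction. In \cite{ML} these fluctuations are studied coordinate by coordinate and then recombined, which takes four families of auxiliary estimators. Here we work with the prescribed projection itself. We multiply the stationarity condition by a test function and integrate by parts in one sample. The outcome is Stein's characterization of the normal distribution.

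\paragraph{Our Contributions.}
\begin{enumerate}
\item We give a new and self-contained proof of \cite[Theorem~1]{ML}, restated below as Theorem~\ref{theo:main}. It has fewer ingredients than the original one.
\begin{itemize}
\item The leave-two-samples-out computation is replaced by the Efron--Stein inequality.
\item The leave-one-variable-out and leave-two-variables-out expansions, the coordinatewise CLT and the asymptotic independence argument are all replaced by one identity, Lemma~\ref{lem:key}.
\item No Gaussian comparison theorem, state evolution, universality theorem or deterministic equivalent from random matrix theory is brought in to take their place.
\end{itemize}
\item The proof settles two points that the original argument does not address. Its errors are small enough for test vectors of norm $\sqrt p$, whereas the final approximation of $\hat\bbeta$ in \cite{ML} has an error $o(1)$ in Euclidean norm. It also gives existence and uniqueness for the self-consistent equations.
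\item We make explicit the size of the test vector, and show in Proposition~\ref{prop:size} that neither of our two size conditions can be dropped.
\end{enumerate}

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:setup} recalls the model. The theorem is stated in Section~\ref{sec:results}, the test vector is discussed in Section~\ref{sec:size}, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notations.}
Vectors and matrices are in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, $\Rightarrow$ for convergence in distribution, and $\mathbf 1_k$ for the $k$th canonical basis vector. Derivatives of $\ell(\cdot,y)$ are taken in the first argument. A vector is \emph{bounded} if its norm is $O(1)$.

\section{Background on Limit Theorems for High-Dimensional ERM}
\label{sec:background}

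\paragraph{Leave-one-out analysis.}
The method of removing a sample and then a variable is due to El Karoui et al.~\cite{EBBLY} and was made rigorous for robust regression in \cite{EK}. It was adapted to LFMMs in \cite{ML}. We keep its first step, in which the effect of one sample is approximated by a Newton step (Lemma~\ref{lem:one}(iii)).

\paragraph{Comparison with Gaussian data.}
Another route solves the Gaussian case by the convex Gaussian min-max theorem~\cite{TAH} and transfers the answer by a universality theorem~\cite{HL,MS,HS}. It is designed for averaged quantities, such as training and test errors. From \cite{HL,MS} we take the device of reading a statistic of the minimizer off the optimal value of a perturbed problem.

\paragraph{Recent results on non-Gaussian data.}
Yaakoubi et al.~\cite{YLTL} extend the formulas of \cite{ML} to concentrated data, through a heuristic extension of the min-max theorem and with Gaussianity of the minimizer as a hypothesis. Louart~\cite{Lou} proves a quantitative CLT for standardized projections of the minimizer. That proof takes over fifty pages and uses a second-order leave-one-out expansion, for data with a Poincar\'e inequality and a uniformly convex $C^4$ loss. Zhang et al.~\cite{ZLTL} obtain the test score law for general penalties by a Hamilton--Jacobi interpolation, on average over the test vector, again under a Poincar\'e inequality and for a $C^4$ loss. These works allow dependent coordinates. They do not contain Theorem~\ref{theo:main}, since they exclude discrete factors, heavy tails and the square hinge loss.

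\paragraph{Integration by parts and convexity.}
We use Stein's characterization of the normal law~\cite{Ste}, which was combined with the cavity method by Chatterjee~\cite{Cha}. For Gaussian designs, Bellec, Shen and Zhang~\cite{BSZ} derive asymptotic normality of M-estimators from Gaussian integration by parts. The approximate formula for non-Gaussian entries is familiar from random matrix theory~\cite{KKP}. Our uniqueness argument is a direct form of the Hilbert space convexity arguments of \cite{MRSY,BK}. For Lipschitz $C^2$ losses with $\ell''>0$, existence and uniqueness are also proved in \cite[Theorem~1]{ZLTL}.

\section{Problem Setup}
\label{sec:setup}

The setting is that of \cite{ML}. Given i.i.d.\ samples $(\bx_i,y_i)\in\RR^p\times\{\pm1\}$ and a fixed $\lambda>0$, let
\begin{equation}\label{eq:erm}
\hat\bbeta=\argmin_{\bbeta\in\RR^p}\ \frac1n\sum_{i=1}^n\ell(\bx_i^\T\bbeta,y_i)+\frac\lambda2\|\bbeta\|^2 .
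\end{equation}

\begin{Assumption}[Loss function]\label{ass:loss}
For $y=\pm1$, the function $\ell(\cdot,y)$ is non-negative, convex and $C^1$, with $\ell'(0,y)\ne0$. Outside a finite set it has bounded derivatives of orders two and three.
\end{Assumption}

\begin{Definition}[Linear factor mixture model]\label{def:lfmm}
The pair $(\bx,y)$ follows an LFMM if
\[
\textstyle\bx=\sum_{k=1}^p(ys_k+e_k)\bv_k ,
\]
where $y,e_1,\ldots,e_p$ are independent, each $e_k$ is symmetric with unit variance, $\bV=[\bv_1,\ldots,\bv_p]$ is deterministic and invertible, $s_1,\ldots,s_q>0$, and $s_k=0$ for $k>q$. We set $\bmu=\sum_{k\le q}s_k\bv_k$ and $\bSigma=\bV\bV^\T$.
\end{Definition}

\begin{Assumption}[Factors]\label{ass:lfmm}
The fourth moments of the $e_k$ are uniformly bounded. The signal subspace, spanned by $\bv_1,\ldots,\bv_q$, is orthogonal to $\bv_{q+1},\ldots,\bv_p$.
\end{Assumption}

\begin{Assumption}[Growth rates]\label{ass:growth}
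The ratio $n/p$ and the integer $q$ stay fixed as $n\to\infty$, and $\|\bmu\|$, $\|\bSigma\|$, $\|\bSigma^{-1}\|$, $s_1,\ldots,s_q$ are all $\Theta(1)$.
\end{Assumption}

The law of $e_k$ may depend on $k$ and on $n$. We denote by $\bP$ the orthogonal projection onto the signal subspace.

\section{High-Dimensional Asymptotics of the Scores}
\label{sec:results}

For $\kappa>0$, put
\[
\prox_{\kappa,\ell(\cdot,y)}(t)=\argmin_{x\in\RR}\Big\{\ell(x,y)+\frac{(x-t)^2}{2\kappa}\Big\},\qquad
h_\kappa(t,y)=\frac{\prox_{\kappa,\ell(\cdot,y)}(t)-t}{\kappa}.
\]
Equivalently, $h=h_\kappa(t,y)$ is the solution of $h=-\ell'(t+\kappa h,y)$.

\paragraph{Self-consistent system of equations.}
The unknowns are $\theta,\gamma\ge0$ and $\eta,\omega_1,\ldots,\omega_q\in\RR$. From them one forms $\bQ=(\lambda\bI+\theta\bSigma)^{-1}$, $\bxi=\eta\bmu+\sum_{k\le q}\omega_k\bv_k$,
\[
\kappa=\tfrac1n\tr\bSigma\bQ,\qquad \sigma^2=\tfrac{\gamma^2}n\tr(\bQ\bSigma)^2,\qquad m=\bmu^\T\bQ\bxi,\qquad\psi_k=\bv_k^\T\bQ\bxi,
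\]
and $r=ym+\sigma\tilde e+\sum_{k\le q}\psi_ke_k$, where $\tilde e\sim\cN(0,1)$ is independent of $(\bx,y)$. The equations are
\begin{equation}\label{eq:system}
\begin{aligned}
\theta&=-\E[\partial_rh_\kappa(r,y)],&\eta&=\E[yh_\kappa(r,y)],\\
\gamma^2&=\E[h_\kappa(r,y)^2],&\omega_k&=\E[h_\kappa(r,y)e_k]+\theta\psi_k\quad(k\le q).
\end{aligned}
\end{equation}

\begin{Theorem}[Asymptotic distribution of the scores, after \cite{ML}]\label{theo:main}
Under Assumptions~\ref{ass:loss}--\ref{ass:growth}, the system \eqref{eq:system} has exactly one solution. Let
\[
\tilde\bbeta=\bQ\big(\bxi+\gamma\bSigma^{1/2}\bg\big),
\]
where $\bg\sim\cN(\mathbf 0,\bI/n)$ is independent of the training set, and let $f\colon\RR\to\RR$ be bounded and Lipschitz. Then
\begin{equation}\label{eq:test}
\E[f(\hat\bbeta^\T\bnu)]-\E[f(\tilde\bbeta^\T\bnu)]\to0
\end{equation}
for every deterministic feature vector $\bnu$, by which we mean any $\bnu\in\RR^p$ such that
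\begin{equation}\label{eq:size}
\|\bnu\|=O(\sqrt p),\qquad\|\bP\bnu\|=O(1).
\end{equation}
Moreover, for every $i\in\{1,\ldots,n\}$,
\begin{equation}\label{eq:train}
\E[f(\hat\bbeta^\T\bx_i)]-\E\big[f\big(\prox_{\kappa,\ell(\cdot,y_i)}(\tilde\bbeta^\T\bx_i)\big)\big]\to0 .
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{sec:proof-main}.

\section{Conditions on the Test Vector}
\label{sec:size}

In \cite{ML}, the vector $\bnu$ stands for a fresh test sample and no bound on it is written down. The orders of magnitude in \eqref{eq:size} are those of a sample from the LFMM, or from any law with $\|\E[\bx\bx^\T]\|=O(1)$. All bounded vectors are included too, and the direction of $\bnu$ in the noise subspace is arbitrary. Some such reading of the statement is necessary, as we prove in Appendix~\ref{sec:proof-size}.

\begin{Proposition}[Need for size conditions]\label{prop:size}
If either condition in \eqref{eq:size} is deleted, then \eqref{eq:test} can fail.
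\end{Proposition}

\begin{Remark}[On diverging signal components]\normalfont
Our counterexample for the second condition has $\|\bP\bnu\|=\Theta(\sqrt p)$. We make no claim when $\|\bP\bnu\|$ diverges more slowly than this. That range concerns the rate at which $\bP\hat\bbeta$ approaches $\bQ\bxi$, for which \cite{ML} also obtains only $o(1)$.
\end{Remark}

\section{Concluding Remarks}
\label{sec:conclusion}

The scores under an LFMM can be analyzed without ever removing a variable. One Newton step gives the training score, and one integration by parts identity gives the test score. The third derivative in Assumption~\ref{ass:loss} is not needed, as the proof only uses that $\ell''$ is bounded and continuous outside a finite set. On the other hand, the argument is qualitative and yields no rate of convergence.

\appendix

\section{Proofs}
\label{sec:proofs}

\paragraph{Notations and tools.}
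The letter $C$ denotes constants that do not depend on $n$. Besides Lyapunov's CLT, the proof of Theorem~\ref{theo:main} quotes four classical inequalities.
\begin{itemize}
\item \emph{Efron--Stein}~\cite{BLM}: if $T$ is a function of independent variables and $T_{-i}$ does not involve the $i$th one, then $\var T\le\sum_i\E(T-T_{-i})^2$.
\item \emph{Khintchine}~\cite{BLM}: $\|\bx\|\le\sqrt3\,\E|\sum_k\pm x_k|$ for independent fair signs.
\item \emph{Rosenthal}~\cite{HH}: for martingale differences $d_i$ with conditional variances $V_i$, and $j\ge2$, we have $\E|\sum_id_i|^j\le C_j\E(\sum_iV_i)^{j/2}+C_j\sum_i\E|d_i|^j$.
\item \emph{Lata{\l}a}~\cite{Lat}: an $n\times p$ matrix of independent centered entries with bounded fourth moments has expected norm at most $C(\sqrt n+\sqrt p)$.
\end{itemize}
Integration by parts is used in the following form. If $e$ is bounded and symmetric with unit variance, and $g\in C^2$, then
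\begin{equation}\label{eq:ibp}
\big|\E[e\,g(e)]-\E[g'(e)]\big|\le\E\Big[(|e|+|e|^3)\sup_{|x|\le|e|}|g''(x)-g''(0)|\Big].
\end{equation}
Indeed, the left side vanishes for quadratic $g$, so we may subtract from $g$ its second-order Taylor polynomial at $0$.

\subsection{Proof of Theorem~\ref{theo:main}}
\label{sec:proof-main}

\subsubsection{Main idea and key steps}

We work in factor coordinates, and split vectors into their first $q$ and last $p-q$ entries:
\[
\bz_i=\frac{\bV^{-1}\bx_i}{\sqrt n}=\frac{(\bzeta_i,\be_i)}{\sqrt n},\qquad
\bb=\sqrt n\,\bV^\T\hat\bbeta=(\sqrt n\,\ba,\bw),\qquad
\bLambda=\lambda(\bV^\T\bV)^{-1}=\begin{pmatrix}\bA&\mathbf 0\\\mathbf 0&\bB\end{pmatrix}.
\]
The block form comes from Assumption~\ref{ass:lfmm}, and the eigenvalues of $\bLambda$ lie in $[1/C,C]$. The matrix $\bZ$ with rows $\bz_i^\T$ satisfies $\E\|\bZ\|\le C$. Write $\ell_i=\ell(\cdot,y_i)$. For a bounded deterministic $\bt\in\RR^{p-q}$ and $\tau\in[0,1]$, consider
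\[
F^\tau(\bx)=\sum_i\ell_i(\bz_i^\T\bx)+\tfrac12\bx^\T\bLambda\bx-\tau\,(\mathbf 0,\bt)^\T\bx .
\]
Let $\cF^\tau$ be its minimum, $\bb^\tau$ its minimizer, and $c_i^\tau=-\ell_i'(\bz_i^\T\bb^\tau)$. We omit the superscript when $\tau=0$, which is problem \eqref{eq:erm}. Comparison with $\bx=\mathbf 0$ gives $\|\bb^\tau\|\le C\sqrt n$, and stationarity reads
\begin{equation}\label{eq:kkt}
\bA\ba^\tau=\frac1n\sum_ic_i^\tau\bzeta_i,\qquad\bB\bw^\tau=\frac1{\sqrt n}\sum_ic_i^\tau\be_i+\tau\bt .
\end{equation}

By exchangeability, $\E[\bu^\T\bB\bw\,f(\bt^\T\bw)]=\sqrt n\,\E[\bu^\T\be_1\,c_1f(\bt^\T\bw)]$. We would like to integrate by parts in $\be_1$, since the derivatives of $c_1$ and of $f$ then give the two sides of Stein's equation. However, $c_1$ and $\bt^\T\bw$ are too rough for \eqref{eq:ibp} to absorb the factor $\sqrt n$. The remedy is that \emph{both are derivatives of the optimal value}:
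\begin{equation}\label{eq:envelope}
\partial_\tau\cF^\tau=-\bt^\T\bw^\tau,\qquad\nabla_{\be_1}\cF^\tau=-c_1^\tau\bw^\tau/\sqrt n .
\end{equation}
Each can therefore be replaced by a linear combination of optimal values, which is smoother by one derivative.

\paragraph{Key steps:}
\begin{enumerate}
\item Rewriting the system and proving uniqueness.
\item Estimating the effect of one sample.
\item Deducing the law of the training score.
\item Integrating by parts in that sample.
\item Deducing Stein's equation for the projections of $\bw$.
\item Returning to the original loss and data.
\end{enumerate}

\subsubsection{Detailed proof of Theorem~\ref{theo:main}}

\paragraph{Step 1: the system.}
Let $\pi$ put mass $1/n$ on each eigenvalue of $\bLambda$. Since $\bV^\T\bQ\bV=(\bLambda+\theta\bI)^{-1}$, we have $(\bA+\theta\bI)\bpsi=\eta\bs+\bomega$ and $m=\bs^\T\bpsi$, where $\bs,\bpsi,\bomega\in\RR^q$. So $r=\bpsi^\T\bzeta+\sigma\tilde e$. With $h=h_\kappa(r,y)$, Gaussian integration by parts turns \eqref{eq:system} into
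\begin{equation}\label{eq:reduced}
\bA\bpsi=\E[h\bzeta],\quad\theta\sigma=-\E[h\tilde e],\quad\gamma^2=\E h^2,\quad
\kappa=\int\frac{d\pi(x)}{x+\theta},\quad\sigma^2=\int\frac{\gamma^2\,d\pi(x)}{(x+\theta)^2}.
\end{equation}
Any solution has $\gamma,\sigma>0$. Otherwise $h=0$, $\bpsi=\mathbf 0$ and $r=0$, which contradicts $\ell'(0,y)\neq0$. Hence the solutions of \eqref{eq:reduced} with $\theta,\gamma,\sigma\ge0$ correspond one-to-one to those of \eqref{eq:system}, with $\eta$ and $\bomega$ read off from \eqref{eq:system}. We also use \eqref{eq:reduced} with $\bA$, $\pi$ and the law of $(\bzeta,y)$ replaced by their limits along a subsequence.

\begin{Lemma}[Uniqueness]\label{lem:unique}
The system \eqref{eq:reduced} has at most one solution. It is bounded uniformly in $n$, and $\kappa\ge1/C$.
\end{Lemma}

\begin{proof}
Put $R=r+\kappa h$, so that $h=-\ell'(R,y)$. Put also $g(x)=\gamma/(x+\theta)$, so that $xg=\gamma-\theta g$, $\int g\,d\pi=\kappa\gamma$ and $\int g^2d\pi=\sigma^2$. Let $\Delta$ denote the difference between two solutions. By Cauchy--Schwarz, $\E[\Delta h\,\Delta(\kappa h)]\ge\Delta\gamma\,\Delta(\kappa\gamma)$ and $\int\Delta g\,\Delta(\theta g)\,d\pi\ge\Delta\sigma\,\Delta(\theta\sigma)$. As $\ell'$ is monotone and Lipschitz,
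\begin{align*}
-\tfrac1C\E(\Delta h)^2\ge\E[\Delta h\,\Delta R]
&\ge\Delta\bpsi^\T\bA\Delta\bpsi-\Delta\sigma\,\Delta(\theta\sigma)+\Delta\gamma\,\Delta(\kappa\gamma)\\
&\ge\Delta\bpsi^\T\bA\Delta\bpsi+\textstyle\int x(\Delta g)^2d\pi .
\end{align*}
So $h$, $\bpsi$ and $g$ are unique, and they determine the other unknowns. For the bounds, note that $\theta\le\sup\ell''$, and that $\bpsi^\T\bA\bpsi+\int xg^2d\pi=\E[hR]\le\E\,\ell(0,y)$ by convexity.
\end{proof}

Steps 2 to 5 prove the following statement. By Lemma~\ref{lem:unique}, it is enough to prove it along a further subsequence of any given subsequence.

\begin{Proposition}[Mollified loss]\label{prop:core}
Suppose that $\bA$, $\pi$ and the law of $(\bzeta,y)$ converge, and that $|e_k|\le K\sqrt n$ for all $k>q$, with $K$ fixed. Let the loss used for training be the convolution of $\ell$ with a smooth even probability kernel scaled to $[-1/L,1/L]$, where $L\to\infty$ and $L=o(\sqrt n)$. Then the limiting system \eqref{eq:reduced} has a solution, $\ba\to\bpsi$ in probability, and for all deterministic unit vectors $\bu$,
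\[
\bz_1^\T\bb\Rightarrow\prox_{\kappa,\ell(\cdot,y)}(r),\qquad\bu^\T(\bB+\theta\bI)\bw\Rightarrow\cN(0,\gamma^2).
\]
\end{Proposition}

Until Step 6, all finite-$n$ quantities are built from the mollified loss. It satisfies $0\le\ell_i''\le C$ and $|\ell_i'''|\le CL$, and it converges uniformly to $\ell$ together with its derivative.

\paragraph{Step 2: the effect of one sample.}
We drop the index of the first sample and write $\bz,\bzeta,\be,y,c$, while $\bc=(c_i)_{i\le n}$. The other samples form the \emph{environment}. The subscript ``$-$'' marks a quantity computed without the first sample, and $\E_1$ is the expectation given the environment. Let
\begin{gather*}
\bH=\nabla^2F_-(\bb_-)^{-1},\qquad\hat\kappa=\tfrac1n\tr\bH,\qquad r_1=\bz^\T\bb_-,\qquad h_1=h_{\hat\kappa}(r_1,y),\\
U=1+|r_1|+\|\bz\|,\qquad\alpha_k=\frac{U+|w_{-,k}|}{\sqrt n},\qquad\varepsilon=\frac{L(1+\|\bZ_-\|)^3}{\sqrt n}.
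\end{gather*}
Then $\|\bH\|\le C$, $|h_1|\le CU$, and $\varepsilon\to0$ in probability. Given $y$, the entries of $\bz$ are independent. Expanding the powers, we get for any $\bv$ determined by the environment
\begin{equation}\label{eq:moments}
\E_1(\bv^\T\bz)^4\le C\|\bv\|^4/n^2,\qquad\E_1(\bz^\T\bH\bz-\hat\kappa)^2+\var\|\bz\|^2\le C/n,\qquad\E_1U^4\le C .
\end{equation}
For $k>q$, we denote by $\partial_k$ the derivative in the entry $e_k$ of the first sample.

\begin{Lemma}[Effect of one sample]\label{lem:one}
Let $\tau\in[0,1]$.
\begin{enumerate}
\item[(i)] $\|\bb^\tau-\bb\|+\|\bc^\tau-\bc\|\le C\tau$, $\ |c^\tau|+\|\bb^\tau-\bb_-\|\le CU$, and $0\le\cF-\cF_-\le CU^2$.
\item[(ii)] $|\partial_kc^\tau|\le C\alpha_k$, $\ |\partial_k\cF^\tau|\le CU\alpha_k$, $\ |\partial_k^2\cF^\tau|\le C\alpha_k^2$, and $|\partial_k^3\cF^\tau|\le C\varepsilon\sqrt n\,U^3\alpha_k^3$.
\item[(iii)] Along any sequence of environments with $\varepsilon\to0$, we have $\E_1\|\bb^\tau-\bb_-^\tau-h_1\bH\bz\|^2\to0$. Hence
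\[
\bz^\T\bb^\tau-(r_1+\hat\kappa h_1),\qquad c^\tau-h_1,\qquad\bv^\T(\bb^\tau-\bb_-^\tau)
\]
tend to $0$ in probability, for any bounded $\bv$ determined by the environment. The same limits hold without conditioning.
\end{enumerate}
\end{Lemma}

\begin{proof}
For a diagonal matrix $\mathbf 0\preceq\bD\preceq C\bI$,
\begin{equation}\label{eq:linear}
\bLambda\bx=\bZ^\T\bx'+\bphi\ \text{ and }\ \bx'=-\bD(\bZ\bx+\bphi')\quad\text{imply}\quad\|\bx\|+\|\bx'\|\le C(\|\bphi\|+\|\bphi'\|),
\end{equation}
because they give $\bx^\T\bLambda\bx+\|\bx'\|^2/C\le\bphi^\T\bx-\bphi'^\T\bx'$.

(i) The first bound is \eqref{eq:linear} for $(\bb^\tau-\bb,\bc^\tau-\bc)$, with $\bD$ made of difference quotients of the $\ell_i'$. The others follow from it, from $\ell_1'^2\le C\ell_1$, and from
\[
\tfrac1C\|\bb-\bb_-\|^2+\ell_1(\bz^\T\bb)\le\cF-\cF_-\le\ell_1(r_1)\le CU^2 .
\]

(ii) We omit $\tau$. By (i), $|c|+|w_k|\le C\sqrt n\,\alpha_k$. Differentiating \eqref{eq:kkt} and the definition of $\bc$ gives \eqref{eq:linear} with $\bphi=c\mathbf 1_k/\sqrt n$ and $\bphi'=w_k\mathbf 1_1/\sqrt n$. So $\|\partial_k\bb\|+\|\partial_k\bc\|\le C\alpha_k$. A second differentiation produces the vector $\mathbf d$ with entries $\ell_i'''(\bz_i^\T\bb)\,(\partial_k(\bz_i^\T\bb))^2$, of norm at most $CL(1+\|\bZ\|)^2\alpha_k^2$. Now \eqref{eq:linear} applies to $(\partial_k^2\bb,\partial_k^2\bc+\mathbf d)$, with $\bphi=2(\partial_kc)\mathbf 1_k/\sqrt n-\bZ^\T\mathbf d$ and $\bphi'=2(\partial_kw_k)\mathbf 1_1/\sqrt n$. It gives
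\[
\|\partial_k^2\bb\|+\|\partial_k^2\bc\|\le CL(1+\|\bZ\|)^3\alpha_k^2\le C\varepsilon\sqrt n\,U^3\alpha_k^2 .
\]
It remains to differentiate $\partial_k\cF=-cw_k/\sqrt n$.

(iii) Let $\tilde\bb=\bb_-^\tau+h_1\bH\bz$ and $d_j=h_1\bz_j^\T\bH\bz$. By Taylor's formula,
\[
\nabla F^\tau(\tilde\bb)=\big(\ell_1'(\bz^\T\tilde\bb)-\ell_1'(r_1+\hat\kappa h_1)\big)\bz+\sum_{j\ge2}R_j\bz_j,\qquad
|R_j|\le CL|d_j|\big(|d_j|+|\bz_j^\T(\bb_-^\tau-\bb_-)|\big).
\]
We have $\|\bb_-^\tau-\bb_-\|\le C$ as in (i), and $\|\bz_j\|\le\|\bZ_-\|$. So \eqref{eq:moments} gives $\|\nabla F^\tau(\tilde\bb)\|\le U^2Y$ with $\E_1Y^2\le C\varepsilon^2$. By strong convexity, $\|\bb^\tau-\tilde\bb\|^2\to0$ in probability. This quantity is at most $CU^2(1+\|\bz\|^2)$, which is uniformly integrable by \eqref{eq:moments}. The three consequences follow from \eqref{eq:moments} as well.
\end{proof}

\paragraph{Step 3: the training score.}
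Call a symmetric statistic $T$ \emph{stable} if $n\E(T-T_-)^2\to0$. Then $\var T\to0$ by Efron--Stein. If $\nabla\Psi$ is $C$-Lipschitz and $\|\nabla\Psi(\mathbf 0)\|\le C$, then $T=\Psi(\bb/\sqrt n)$ is stable by Lemma~\ref{lem:one}, since
\[
\sqrt n\,(T-T_-)=\nabla\Psi(\bb_-/\sqrt n)^\T(\bb-\bb_-)+O(U^2/\sqrt n).
\]
By Lemma~\ref{lem:one}(i), $\cF/n$ is stable too. Hence so are the entries of $\ba$, the mean training loss, and the statistics $\Psi_M=\frac1n\sum_k(|w_k|-M)_+^2$, uniformly in $M\ge0$.

We next show that $\bw$ is spread over its coordinates. Changing the signs of all the $\be_i$ changes $\bw$ into $-\bw$, so $\E\bw=\mathbf 0$. Thus $\bw=\sum_iD_i(\bw-\bw_{-i})$, where $\bw_{-i}$ omits sample $i$ and $D_i$ is the difference between the expectations given the first $i$ and the first $i-1$ samples. Let $\mathbf d_1$ consist of the last $p-q$ entries of $h_11_{\{|h_1|\le n^{1/4}\}}\bH\bz$, and define $\mathbf d_i$ likewise. By Lemma~\ref{lem:one}(iii), $\E\|\bw-\bw_--\mathbf d_1\|^2\to0$. By \eqref{eq:moments}, both $\E_1(\bu^\T\mathbf d_1)^2$ and $\E_1(\bu^\T\mathbf d_1)^4$ are at most $C/n$ for unit $\bu$. With $\bw'=\sum_iD_i\mathbf d_i$, orthogonality and Rosenthal's inequality give
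\begin{equation}\label{eq:spread}
\E\|\bw-\bw'\|^2=o(n),\qquad\sup_{\|\bu\|=1}\E(\bu^\T\bw')^4\le C,\qquad\text{and so}\quad\E\Psi_M\le C/M^2+o(1).
\end{equation}
In particular, $\max_k|w_{-,k}|/\sqrt n\to0$ in probability.

Pass to a subsequence on which $\ba$ and $\Psi_0=\|\bw\|^2/n$ tend in probability to constants $\bpsi$ and $\sigma^2$, and $\hat\kappa\Rightarrow\kappa$. Here $0<\kappa\le C$ almost surely, because $\|\bH^{-1}\|\le C(1+\|\bZ\|^2)$. Define $r$ and $h$ from these limits as in Step~1, with $\kappa$ independent of $(\bzeta,y,\tilde e)$. Lyapunov's CLT given the environment and Lemma~\ref{lem:one}(iii) yield
\begin{equation}\label{eq:joint}
(\hat\kappa,\bzeta,y,c,\bz^\T\bb)\Rightarrow(\kappa,\bzeta,y,h,r+\kappa h).
\end{equation}
By \eqref{eq:kkt}, $\E[\bA\ba]=\E[c\bzeta]$ and $\frac1n\E[\bw^\T\bB\bw]=\E[c(\bz^\T\bb-\bzeta^\T\ba)]$. Both integrands on the right are bounded in $L^{4/3}$, so
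\begin{equation}\label{eq:virial}
\bA\bpsi=\E[h\bzeta],\qquad\lim\tfrac1n\E[\bw^\T\bB\bw]=\E[h(\sigma\tilde e+\kappa h)] .
\end{equation}
If $h=0$ almost surely, these force $r=0$, contrary to $\ell'(0,y)\ne0$. So $\E h^2>0$, and the second identity then rules out $\sigma=0$.

Finally, $\kappa$ is constant. Let $\bar\kappa=\frac1n\tr\nabla^2F(\bb)^{-1}$. Comparing the two Hessians in Frobenius norm gives $|\bar\kappa-\hat\kappa|\le C(\|\bz\|^2+L\|\bZ\|^3U)/\sqrt n$, which tends to $0$ in probability. By exchangeability, the covariance of $\bar\kappa$ with $\ell_1(\bz^\T\bb)$ equals its covariance with the mean training loss, and this tends to $0$. So $\kappa$ is uncorrelated with $\mathcal L(\kappa)$, where $\mathcal L(x)=\E\,\ell(\prox_{x,\ell(\cdot,y)}(r),y)$. Since $\ell'(r,y)\neq0$ with positive probability, $\mathcal L$ is strictly decreasing, and the claim follows.

Define $\gamma^2=\E h^2$ and $\theta=-\E[h\tilde e]/\sigma$. The first three equations of \eqref{eq:reduced} now hold, and in probability
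\[
\hat\gamma^2:=\E_1h_1^2\to\gamma^2,\qquad\hat\theta:=-\frac{\E_1[h_1\,\be^\T\bw_-]}{\sigma^2\sqrt n}\to\theta .
\]
Both are bounded, and $\hat\theta\ge0$ because $h_{\hat\kappa}(\cdot,y)$ is non-increasing.

\paragraph{Step 4: integration by parts.}
Fix $\tau\in(0,1]$, and set
\[
S=(\cF-\cF^\tau)/\tau,\qquad\dot\bw=(\bw^\tau-\bw)/\tau,\qquad\dot\bc=(\bc^\tau-\bc)/\tau .
\]
The variable $S$ is our substitute for $\bt^\T\bw$. By \eqref{eq:envelope} it is the average of $\bt^\T\bw^{s}$ over $s\in[0,\tau]$. So, with constants independent of $\tau$,
\begin{equation}\label{eq:S}
|S-\bt^\T\bw|\le C\tau,\qquad\|\dot\bw\|+\|\dot\bc\|\le C,\qquad\sqrt n\,\nabla_\be S=c\,\dot\bw+\dot c\,\bw^\tau .
\end{equation}
Call a deterministic sequence of environments \emph{regular} if
\[
\varepsilon\to0,\qquad\tfrac1n\|\bw_-\|^2\to\sigma^2,\qquad\lim_{M\to\infty}\limsup_n\tfrac1n\textstyle\sum_kw_{-,k}^21_{\{|w_{-,k}|>M\}}=0 .
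\]

\begin{Lemma}[Integration by parts in one sample]\label{lem:key}
Let $f$ be smooth, with $f,f',f'',f'''$ bounded, and let $\bu$ be bounded. Along regular environments,
\begin{equation}\label{eq:key}
\sqrt n\,\E_1[\bu^\T\be\;c\,f(S)]=\E_1\big[-\hat\theta\,\bu^\T\bw\,f(S)+\hat\gamma^2\,\bu^\T\dot\bw\,f'(S)\big]+o(N),
\end{equation}
where $N=1+|\bu^\T\bw_-|+\|\bu\circ\bw_-\|+(n\E_1\dot c^2)^{1/2}$. The same holds with $c^\tau,\bw^\tau$ in place of $c,\bw$.
\end{Lemma}

\begin{proof}
We treat $c$. For $c^\tau$, use $\cF^\tau$ and $\bw_-^\tau$ in the construction below, and recall that $\|\bw^\tau_--\bw_-\|\le C$.

\smallskip\noindent\emph{A small block of coordinates.}
By regularity, there is $M_0$ such that a fixed fraction of the coordinates satisfy $1/M_0\le|w_{-,l}|\le M_0$. Split all coordinates into two classes by tossing fair coins, and write $\bu=\bu'+\bu''$ accordingly. By Chebyshev's inequality, there is an outcome for which $|\bu'^\T\bw_-|,|\bu''^\T\bw_-|\le N$ and each class contains a fixed fraction of such coordinates. Since \eqref{eq:key} is linear in $\bu$, we may thus assume that $\bu$ vanishes on a set $I$ of $\lfloor\delta n\rfloor$ such coordinates, where $\delta>0$ is small and fixed. Constants that depend on $\delta$ are written $C_\delta$.

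Let $\E_I$ integrate over $(e_l)_{l\in I}$ only, and let $\bw_I$ be $\bw_-$ with its entries outside $I$ set to zero. Our substitute for $c$ is
\[
\bar c=-\E_I[\rho\,\cF],\qquad\text{where}\quad\rho=\bv^\T\be,\quad\bv=\sqrt n\,\bw_I/\|\bw_I\|^2 .
\]
Note that $\bv^\T\bw_-=\sqrt n$ and $|v_l|\le C_\delta/\sqrt n$.

We record how $U$ depends on $\be$, after enlarging it by $|\bw_I^\T\be|/\sqrt n$. This sum and $\frac1n\sum_{l\in I}e_l^2$ have bounded summands, so all their moments are bounded by Rosenthal's inequality. Therefore
\begin{equation}\label{eq:average}
\E_I[U^j]\le CU^j,\qquad\E_I[|\rho|U^j]\le C_\delta U^j\qquad(0\le j\le6).
\end{equation}
Let $U_k$ be the value of $U$ at $e_k=0$. It is independent of $e_k$, and $\E_1U_k^4\le C$. For $|e_k|\le K\sqrt n$,
\begin{equation}\label{eq:move}
|U-U_k|\le C\min(|e_k|,1+|w_{-,k}|),\qquad\sqrt n\,\alpha_k\le C(U_k+|w_{-,k}|).
\end{equation}
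Put $\Phi=f(S)$. By \eqref{eq:S}, $|\partial_k\Phi|\le C\alpha_k$. Also $\partial_k^2\Phi$ and $\partial_k^3\Phi$ satisfy the bounds stated for $\cF$ in Lemma~\ref{lem:one}(ii).

\smallskip\noindent\emph{(a) Replacing $c$ by $\E_Ic$.}
For $l\in I$, we have $|\partial_lc|\le CU_l/\sqrt n$ and $|\partial_l^2\Phi|\le CU_l^2/n$ on the whole range of $e_l$. The second bound gives
\[
\E_1(\Phi-\Phi|_{e_l=0})^2\le2\E_1(\partial_l\Phi|_{e_l=0})^2+C/n^2\le4\E_1(\partial_l\Phi)^2+C/n^2 .
\]
By \eqref{eq:S}, $\E_1\|\nabla_\be\Phi\|^2\le CN^2/n$. So the Efron--Stein inequality on $I$ yields
\begin{equation}\label{eq:block}
\E_I(c-\E_Ic)^2\le C\delta U^2,\qquad\E_1(\Phi-\E_I\Phi)^2\le CN^2/n .
\end{equation}
As $\bu^\T\be$ does not involve $I$, Cauchy--Schwarz gives $\sqrt n\,|\E_1[\bu^\T\be\,(c-\E_Ic)\Phi]|\le C\sqrt\delta\,N$.

\smallskip\noindent\emph{(b) Replacing $\E_Ic$ by $\bar c$.}
Apply \eqref{eq:ibp} to $\cF$ in each $e_l$, $l\in I$, and sum with weights $-v_l$. By \eqref{eq:envelope}, the main term is $\E_I[c\,\bv^\T\bw]/\sqrt n$. By Lemma~\ref{lem:one}(ii), each error is at most $\frac Cn\E_I\min(U_l^2,\varepsilon U_l^6)$. Hence
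\begin{equation}\label{eq:cbar}
\sqrt n\,|\bar c-\E_Ic|\le\E_I|c\,\bv^\T(\bw-\bw_-)|+C_\delta\min(U^2,\varepsilon U^6).
\end{equation}
By Lemma~\ref{lem:one}, the right side is at most $C_\delta U^2$ and tends to $0$ in probability. Since $|\bu^\T\be|U^2$ is bounded in $L^{4/3}$, we get $\sqrt n\,\E_1[\bu^\T\be\,(\bar c-\E_Ic)\Phi]\to0$.

\smallskip\noindent\emph{(c) Integrating $g=\bar c\,\Phi$ by parts.}
Let $k\notin I$. By \eqref{eq:average}, the derivatives of $\bar c$ in $e_k$ satisfy the bounds stated for $\cF$, with constant $C_\delta$. By \eqref{eq:cbar}, $|\bar c|\le C_\delta U(1+U/\sqrt n)$. Thus
\[
|\partial_k^2g|\le C_\delta U(1+U/\sqrt n)\,\alpha_k^2,\qquad|\partial_k^3g|\le C_\delta\,\varepsilon\sqrt n\,U^5\alpha_k^3 .
\]
Let $\mathrm{err}_k=|\E_1[e_kg-\partial_kg]|$. We insert these bounds into \eqref{eq:ibp}, and use \eqref{eq:move} and $\E e_k^4\le C$. This gives
\begin{align*}
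n\,\mathrm{err}_k&\le C_\delta\,\E_1\big[U_k(1+U_k/\sqrt n)(U_k+|w_{-,k}|)^2\big]\le C_\delta(1+w_{-,k}^2)&&\text{for all }k\notin I,\\
n\,\mathrm{err}_k&\le C_{\delta,M}\,\E_1\min\big(U_k^3+U_k^4/\sqrt n,\ \varepsilon U_k^8\big)\le C_{\delta,M}\,\varepsilon^{1/5}&&\text{if }|w_{-,k}|\le M .
\end{align*}
So, for $M\ge1$,
\[
\sqrt n\sum_k|u_k|\,\mathrm{err}_k\le C_{\delta,M}\,\varepsilon^{1/5}+C_\delta\|\bu\circ\bw_-\|\Big(\frac1n\sum_kw_{-,k}^21_{\{|w_{-,k}|>M\}}\Big)^{1/2}.
\]
Letting $n\to\infty$ and then $M\to\infty$ shows that the left side is $o(N)$.

\smallskip\noindent\emph{(d) The main term.}
By (a)--(c), \eqref{eq:envelope} and \eqref{eq:S}, the left side of \eqref{eq:key} equals
\[
\sqrt n\,\E_1[\bu^\T\nabla_\be g]=\E_1\big[f(S)\,\E_I[\rho\,c\,\bu^\T\bw]\big]+\E_1\big[\bar c\,f'(S)\,(c\,\bu^\T\dot\bw+\dot c\,\bu^\T\bw^\tau)\big],
\]
up to $C\sqrt\delta N+o(N)$. By Lemma~\ref{lem:one}, the variables $S-S_-$, $\bu^\T(\bw-\bw_-)$, $\bu^\T(\dot\bw-\dot\bw_-)$, $c-h_1$ and $\dot c$ are $O(U)$ and tend to $0$ in probability. By \eqref{eq:block} and \eqref{eq:cbar}, $\E_1(\bar c-h_1)^2\le C\delta+o(1)$. Up to an error of the same form, the display therefore equals
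\[
\E_1[\rho h_1]\;\E_1[\bu^\T\bw\,f(S)]+\hat\gamma^2\,\E_1[\bu^\T\dot\bw\,f'(S)] .
\]
By Lyapunov's CLT, $\rho$ and $X=\be^\T\bw_-/\sqrt n$ are asymptotically jointly Gaussian. They are independent of $(\bzeta,y)$, with $\E_1[\rho X]\to1$ and $\E_1X^2\to\sigma^2$. So $\rho-X/\sigma^2$ is centered and asymptotically independent of $(r_1,y)$, which gives $\E_1[\rho h_1]=-\hat\theta+o(1)$. We conclude by letting $\delta\to0$.
\end{proof}

\paragraph{Step 5: Stein's equation.}
We restrict to regular environments by a cutoff. Let
\[
T=\min\big(1,(L^2/n)^{1/12}\|\bZ\|\big)+\sum_{M=0}^\infty2^{-M}|\Psi_M-\E\Psi_M| .
\]
Testing $\bZ_{-i}$ on the top right singular vector of $\bZ$ shows that $\sum_i(\|\bZ\|-\|\bZ_{-i}\|)\le\|\bZ\|$. Together with Step 3, this implies that $T$ is stable and $\E T\to0$. Put $\chi=(1-T/\iota)_+$, where $\iota\to0$ slowly enough that $\chi$ is stable and $\chi\to1$ in probability. By \eqref{eq:spread}, every sequence of environments with $\chi_->0$ is regular. So the $o(N)$ in Lemma~\ref{lem:key} is uniform on $\{\chi_->0\}$.

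Let $J=\sup_{\|\bv\|=1}\E[\chi|\bv^\T\bw|]$. As $\chi$ is stable and $\|\bw\|\le C\sqrt n$, exchanging $\chi$ and $\chi_-$ costs $o(1)$ in all the expectations below. By \eqref{eq:S}, $n\E\dot c^2=\E\|\dot\bc\|^2\le C$. With Khintchine's inequality for $\|\bu\circ\bw_-\|$, this gives $\E[\chi_-N]\le C(1+J)$. Now $\E[\chi\,\bu^\T\bB\bw f(S)]=\sqrt n\,\E[\chi\,\bu^\T\be\,cf(S)]$ by \eqref{eq:kkt}, so Lemma~\ref{lem:key} yields
\begin{equation}\label{eq:stein}
\E\big[\chi\,\bu^\T(\bB+\hat\theta\bI)\bw\,f(S)\big]=\gamma^2\,\E\big[\chi\,\bu^\T\dot\bw\,f'(S)\big]+o(1+J).
\end{equation}
By \eqref{eq:S}, replacing $S$ by $\bt^\T\bw$ here costs at most $C\tau(1+J)$, with $C$ independent of $\tau$.

\smallskip\noindent\emph{Uniform integrability.}
Let $G$ be smooth, even and convex, with $G=0$ on $[-M,M]$, $G'=1$ on $[M+1,\infty)$, and $G''\le2$. Let $\bu$ maximize $\E[\chi G(\bu^\T\bw)]$ on the unit sphere, with maximum $J_M$. By Lagrange's rule $\E[\chi G'(\bu^\T\bw)\bw]=J'\bu$, and $J'\ge J_M$ because $xG'(x)\ge G(x)$. Apply \eqref{eq:stein} with $\bt=\bu$ and $f=G'$. Since $\hat\theta\ge0$, $\bu^\T\bB\bu\ge1/C$ and $\tau$ is arbitrary,
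\[
J_M\le C\,\E\big[\chi1_{\{|\bu^\T\bw|\ge M\}}\big]+o(1+J).
\]
As $J\le J_0+1$, the case $M=0$ gives $J=O(1)$. Then $J_M\le C/M+o(1)$. So $\chi\,\bv^\T\bw$ is uniformly integrable for all bounded deterministic $\bv$, and we may replace $\hat\theta$ by $\theta$ in \eqref{eq:stein}.

\smallskip\noindent\emph{The variance.}
Given a unit vector $\bu$, choose $\bt=(\bB+\theta\bI)\bu$ and $\bv=(\bB+\theta\bI)^{-1}\bu$, and put $Y=\chi f'(S)$. By \eqref{eq:kkt},
\[
\E[Y(\bv^\T\bB\dot\bw-1)]=\E[Y\,\bv^\T\be\,\sqrt n\,\dot c]=-\theta\,\E[Y\bv^\T\dot\bw]+o(1).
\]
For the second equality, replace $Y$ by $Y_-$, which is allowed as $\bv^\T\be\,\sqrt n\,\dot c$ is bounded in $L^{4/3}$. Then subtract the two versions of Lemma~\ref{lem:key} with a constant test function, and restore $Y$. The display says that $\E[Y\bu^\T\dot\bw]=\E Y+o(1)$.

Insert this into \eqref{eq:stein}. Since $\tau$ is arbitrary, $X=\bu^\T(\bB+\theta\bI)\bw$ satisfies
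\[
\E[\chi Xf(X)]-\gamma^2\,\E[\chi f'(X)]\to0 .
\]
Here $X$ is tight and $\chi X$ is uniformly integrable. Taking sines and cosines for $f$, the characteristic function of any limit of $X$ solves $\varphi'(s)=-\gamma^2s\varphi(s)$. Hence $X\Rightarrow\cN(0,\gamma^2)$.

\smallskip\noindent\emph{The last two equations.}
This convergence holds for every sequence of unit vectors, so it is uniform over an eigenbasis of $\bB$. By \eqref{eq:spread}, we may average second moments over that basis, and obtain
\[
\sigma^2=\int\frac{\gamma^2\,d\pi}{(x+\theta)^2},\qquad
\lim\tfrac1n\E[\bw^\T\bB\bw]=\int\frac{\gamma^2x\,d\pi}{(x+\theta)^2}=\gamma^2\int\frac{d\pi}{x+\theta}-\theta\sigma^2 .
\]
By \eqref{eq:virial}, the second limit is also $\kappa\gamma^2-\theta\sigma^2$. So $\kappa=\int d\pi/(x+\theta)$, and all of \eqref{eq:reduced} holds. With \eqref{eq:joint}, this proves Proposition~\ref{prop:core}.

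\paragraph{Step 6: the original loss and data.}
The data $\bA$, $\pi$, $(\bzeta,y)$ of any fixed finite model are limits of a sequence of models. It suffices to keep the informative factors, and to take Gaussian noise factors with a suitable diagonal $\bB$. So Proposition~\ref{prop:core} and Lemma~\ref{lem:unique} show that \eqref{eq:system} has exactly one solution.

To prove \eqref{eq:test} and \eqref{eq:train}, we may pass to a subsequence on which $\bA$, $\pi$ and the law of $(\bzeta,y)$ converge. By Lemma~\ref{lem:unique} and the fourth moment bound, the solutions of \eqref{eq:reduced} then converge to the solution of the limiting system.

\smallskip\noindent\emph{Truncation.}
For $k>q$, replace $e_k$ by $0$ when $|e_k|>K\sqrt n$. This lowers its variance by at most $C/(K^2n)$. Restore unit variance by resetting $e_k$ to $\pm K\sqrt n$, with a fair sign, on an independent event of probability at most $C/(K^4n^2)$. The new variables are symmetric with bounded fourth moments, and \eqref{eq:system} is unchanged. The training set is altered with probability at most $C/K^4$. As $f$ is bounded and $K$ is arbitrary, we may assume that $|e_k|\le K\sqrt n$.

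\smallskip\noindent\emph{Mollification.}
Now let $\bb$ be the minimizer for the original loss, and $\bb^{(L)}$ the one for the mollified loss. Let $\osc_L(x)$ be the oscillation of $\ell''(\cdot,y)$ on $[x-1/L,x+1/L]$, maximized over $y$. As the kernel is even, mollifying changes $\ell'(x,y)$ by at most $\osc_L(x)/L$. By strong convexity,
\begin{equation}\label{eq:mollify}
\|\bb-\bb^{(L)}\|^2\le\frac{C\|\bZ\|^2}{L^2}\sum_i\osc_L(\bz_i^\T\bb)^2 .
\end{equation}
Take first $L=n^{1/3}$. Then $\frac1n\|\bZ(\bb-\bb^{(L)})\|^2\to0$ in probability. By exchangeability and Proposition~\ref{prop:core}, $\bz_1^\T\bb\Rightarrow\prox_{\kappa,\ell(\cdot,y)}(r)$. This law has no atoms, since $\sigma>0$ and the proximal map of a $C^1$ function is injective. Therefore $d_n=\E\osc_{n^{1/3}}(\bz_1^\T\bb)^2\to0$. Take next $L=\max(n^{1/3},\sqrt n\,d_n^{1/4})$, which is $o(\sqrt n)$. Now \eqref{eq:mollify} gives $\|\bb-\bb^{(L)}\|\to0$ in probability. So all conclusions of Proposition~\ref{prop:core} hold for the original loss.

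\smallskip\noindent\emph{Comparison with $\tilde\bbeta$.}
The matrix $\bV^{-1}\bSigma^{1/2}$ is orthogonal, so
\[
\bV^\T\tilde\bbeta\sim\cN\Big((\bpsi,\mathbf 0),\ \tfrac{\gamma^2}n(\bLambda+\theta\bI)^{-2}\Big).
\]
Write $\bV^{-1}\bnu=(\bnu_0,\sqrt n\,\bt)$. By \eqref{eq:size}, $\bnu_0$ and $\bt$ are bounded. Both $\hat\bbeta^\T\bnu=\ba^\T\bnu_0+\bt^\T\bw$ and $\tilde\bbeta^\T\bnu$ are then asymptotically normal, with mean $\bpsi^\T\bnu_0$ and variance $\gamma^2\|(\bB+\theta\bI)^{-1}\bt\|^2$. This proves \eqref{eq:test}.

Given $(\bx_i,y_i)$, the score $\tilde\bbeta^\T\bx_i$ is normal with mean $\bpsi^\T\bzeta_i$ and variance $\gamma^2\|(\bLambda+\theta\bI)^{-1}\bz_i\|^2$. As in \eqref{eq:moments}, this variance tends to $\sigma^2$ in probability. So $(\tilde\bbeta^\T\bx_i,y_i)\Rightarrow(r,y)$, while $\hat\bbeta^\T\bx_i=\bz_i^\T\bb\Rightarrow\prox_{\kappa,\ell(\cdot,y)}(r)$. This proves \eqref{eq:train} and completes the proof of Theorem~\ref{theo:main}.\qed

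\subsection{Proof of Proposition~\ref{prop:size}}
\label{sec:proof-size}

\emph{The bound on $\|\bnu\|$.}
Let all the $e_k$ be Rademacher, and take $\bnu=T\bv_p$, so that $\bP\bnu=\mathbf 0$. For fixed $n$, the variable $\hat\bbeta^\T\bv_p$ takes finitely many values. By Dirichlet's approximation theorem, there are arbitrarily large $T$ with $\cos(\hat\bbeta^\T\bnu)\ge1/2$ almost surely. But $\tilde\bbeta^\T\bv_p$ is a non-degenerate Gaussian, so $\E\cos(\tilde\bbeta^\T\bnu)\to0$ as $T\to\infty$. Thus \eqref{eq:test} fails for a suitable $T=T_n$.

\emph{The bound on $\|\bP\bnu\|$.}
Take Gaussian factors, the square loss, $\bV=\bI$, $n=p$, $q=\lambda=1$, and a large constant $s_1=s$. Let $\bX$ have rows $y_i\bx_i^\T$, which are i.i.d.\ $\cN(s\mathbf 1_1,\bI)$. Put $\bH=(\bI+\bX^\T\bX/n)^{-1}$ and $c_i=1-y_i\bx_i^\T\hat\bbeta$. The gradient of $\hat\beta_1$ with respect to $\bX$ is $\frac1n(\bc\,\mathbf 1_1^\T\bH-\bX\bH\mathbf 1_1\hat\bbeta^\T)$. By the Gaussian Poincar\'e inequality~\cite{BLM},
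\[
n\var\hat\beta_1\le2\,\E\Big[H_{11}\big(\tfrac1n\|\bc\|^2+\|\hat\bbeta\|^2\big)\Big].
\]
Both factors are at most $1$. The second is twice the minimum in \eqref{eq:erm}, and comparison with $\bbeta=\mathbf 1_1/s$ bounds it by $2/s^2+o_P(1)$. Writing $\bX=[\bX_1,\bX']$, the Schur complement formula gives $H_{11}\le(n+\|\bX'\|^2)/\|\bX_1\|^2$. So $\limsup n\var\hat\beta_1\le C/s^4$, with $C$ independent of $s$.

On the other hand, here $h=\theta(y-r)$, and \eqref{eq:reduced} gives
\[
\theta=\kappa=\frac{\sqrt5-1}2,\qquad\psi_1=\frac{\theta s}{1+\theta(1+s^2)},\qquad\gamma\ge\theta\psi_1 .
\]
Hence $n\var\tilde\beta_1=\gamma^2/(1+\theta)^2\ge1/(Cs^2)$. For $\bnu=s^{3/2}\sqrt n\,\bv_1$ and large $n$, we obtain
\[
\big|\E\exp(\mathrm i\hat\bbeta^\T\bnu)\big|\ge1-C/s,\qquad\big|\E\exp(\mathrm i\tilde\bbeta^\T\bnu)\big|\le\exp(-s/C).
\]
For large $s$, \eqref{eq:test} therefore fails for $f=\cos$ or for $f=\sin$, although $\|\bnu\|=O(\sqrt p)$.\qed

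\end{document}
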